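# Active Coverage with Few Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

In active coverage, a learner must collect prescribed numbers of samples from the state-action pairs of an unknown episodic Markov decision process (MDP). Al-Marjani, Tirinzoni and Kaufmann showed that this costs a minimum flow plus a lower-order term, using an algorithm that revises its policy after every episode. We determine how far this adaptivity can be reduced. With $K$ deployments and $A$ actions, the minimax number of episodes is
$$\Phi+\Psi^{1-1/K}\,(A^{d}\,\Phi)^{1/K},$$
up to a constant in the first term and a factor polynomial in the size of the MDP in the second. Here $\Phi$, $\Psi$ and $A+d(A-1)$ bound the minimum flows of the target, of its support and of proportional coverage. The exponent does not involve the horizon $H$. About $d$ deployments therefore suffice for polynomial sample complexity, whereas existing algorithms use order $H$. For reward-free exploration, any $K\ge2$ deployments attain the instance-dependent leading term of the PCE algorithm, and the optimal price is a factor $A^{d/K}$ in the $1/\varepsilon$ term. Our algorithms are computationally efficient.

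## 1 Introduction

Many exploration problems in reinforcement learning (RL) reduce to gathering enough samples in the right places (Jin et al., 2020; Tarbouriech et al., 2021). Al-Marjani et al. (2023) studied this task in episodic MDPs under the name *active coverage*. They proved that meeting a target $c$ takes order $\varphi^\star(c)$ episodes at least, where $\varphi^\star(c)$ is the value of a stochastic minimum flow. For a target with support $\mathcal X$, their algorithm CovGame needs at most
$$64m\,\varphi^\star(c)+\widetilde O\big(m\,\varphi^\star(\mathbb 1_{\mathcal X})\,SAH^2(S+\log(1/\delta))\big)\tag{1}$$
episodes, with $m$ logarithmic in the range of $c$. From it they built PCE, an algorithm for reward-free exploration (RFE). Its cost scales with the minimum flow of *proportional coverage*, in which each state is requested in proportion to its reachability.

Both algorithms compute a new policy after each episode. This is impossible when episodes run in parallel or when each update needs approval, and data must then be gathered in a few *deployments*. In the worst case, polynomial sample complexity requires $\widetilde\Theta(H)$ of them (Huang et al., 2022; Zhang et al., 2022). The matching algorithms learn one stage per deployment, however easy the MDP is to cover. We ask what remains of the guarantees of CovGame and PCE with $K$ deployments, for any $K$.

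**Contributions** First, we prove a lower bound for active coverage with $K$ deployments (Theorem 1). It combines the two flows in (1) with a *depth* derived from the flow of proportional coverage.

Then, we show that the bound is tight up to a polynomial factor in the learning cost (Theorem 3). The main step is Theorem 2: each deployment of a simple algorithm, Relay, multiplies its guaranteed coverage of a state by a factor proportional to the batch size. Since $K$ may be much smaller than $H$, this cannot be proved one stage per deployment. We instead charge all deployments to a single budget of value gaps, which the minimum flow controls.

Finally, we obtain the leading term of PCE with any $K\ge2$ deployments, and prove that our lower-order term is optimal up to a polynomial factor (Theorems 4 and 5).

## 2 Coverage with Few Deployments and its Complexity

We consider an MDP with $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_1$ and unknown stage-dependent transitions. A *node* is a pair $y=(h,s)$, and $y_1=(1,s_1)$. We write $p(y'|y,a)$ for the transition kernel, and $p^\pi(y)$ and $p^\pi(y,a)$ for the visitation probabilities of a policy $\pi$. The *reachability* of $y$ is $W(y):=\max_\pi p^\pi(y)$.

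A *flow* is a function $\eta(y,a)\ge0$ whose totals $\eta(y):=\sum_a\eta(y,a)$ vanish at stage 1 outside $y_1$ and satisfy $\eta(y')=\sum_{y,a}\eta(y,a)p(y'|y,a)$ at later stages. Its *value* is $\eta(y_1)$. Flows of value one are exactly the visitation probabilities of Markov policies (Puterman, 1994). For a target $c(y,a)\ge0$, let $\varphi^\star(c)$ be the least value of a flow $\eta\ge c$. In particular,
$$c(y,a)\le\varphi^\star(c)\,W(y).\tag{2}$$

**Notation** We set $Z:=SAH$. A function of nodes, such as $W$, is also viewed as a target that is constant across actions. Logarithms are natural.

### 2.1 Learning problem

**Definition 1 ($K$-deployment algorithm).** The algorithm plays at most $K$ batches of episodes. Before each batch, it uses earlier data to choose the batch size and a possibly randomized policy for each episode. It *meets* $c$ if every $(y,a)$ is visited at least $c(y,a)$ times.

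Proportional coverage corresponds to the target $W$. We have $A\le\varphi^\star(W)\le Z$. The first inequality comes from the node $y_1$, and the second from adding one maximizing unit flow for each pair $(y,a)$.

**Definition 2 (Depth).** The depth of the MDP is
$$D:=\frac{\varphi^\star(W)-A}{A-1}.$$

For $1\le\Psi\le\Phi$ and $d\ge0$, let $\mathcal C(\Phi,\Psi,d)$ be the class of MDPs and integer-valued targets $c$, with support $\mathcal X$, such that
$$\varphi^\star(c)\le\Phi,\qquad\varphi^\star(\mathbb 1_{\mathcal X})\le\Psi,\qquad D\le d.$$
The learner knows $c$ and these three bounds.

**Examples** If actions do not affect transitions, then $D=0$. If some unknown policy visits every reachable $(y,a)$ with probability at least $\gamma$, then $D\le1/(\gamma(A-1))$, whatever the horizon. The locks of Appendix A require $d$ correct decisions at random times, and have $D\le d$ even when $H$ is much larger than $d$.

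### 2.2 The complexity of coverage with $K$ deployments

Let $\nu:=\max\{1/A,\ SH/(24d^2A^2)\}$.

**Theorem 1.** Let $d\ge1$ be an integer, $S\ge4$, $H\ge2d+2$ and $2\le\Psi\le\Phi$. Suppose that a $K$-deployment algorithm meets the target within $T$ episodes with probability at least $1/2$ on every instance of $\mathcal C(\Phi,\Psi,d)$. Then
$$T\ge\frac1{22}\max\Big\{\Phi,\ \min\big\{A^d\Phi,\ (\nu\Psi)^{1-1/K}(A^d\Phi)^{1/K}\big\}\Big\}.$$

The proof is in Appendix A. On the hard instances, a learner without information needs about $A^d\Phi$ episodes. Each of the first $K-1$ deployments reduces this number by a factor of at most about $T/(\nu\Psi)$, and the last one pays for what remains. The factor $\nu$ shows that a polynomial dependence on $SH$ cannot be avoided when $K\geq 2$.

### 2.3 Links to existing measures of coverage

Measures defined one stage at a time cannot replace the depth. On our hard instances, any single stage $h$ can be covered with concentrability $2A$: play correctly before stage $h$ and uniformly at stage $h$. The coverability coefficient of Xie et al. (2023) is therefore at most $2A$ too, for every $d$. What controls the number of deployments is the cost of covering all stages with *one* policy, which is the minimum flow of Al-Marjani et al. (2023).

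## 3 Active Coverage by Relaying Policies

For each node $y$, Relay stores a policy $\pi_y$ and a certified lower bound $v(y)$ on its probability of reaching $y$. Each episode follows a stored policy for a while and then acts at random.

Let $L:=\log(8KS^2AH/\delta)$, and let $n_j(y,a)$ and $n_j(y,a,y')$ count the visits and transitions in deployment $j$ alone. Certificates are computed from the sub-stochastic kernel
$$\underline p_j(y'|y,a):=\frac{\big(n_j(y,a,y')-3HL\big)_+}{\big(1+\frac1{4H}\big)\,n_j(y,a)},\tag{3}$$
which is set to zero when $n_j(y,a)=0$. Flows and visitation probabilities $\underline p_j^\pi$ for this kernel are defined by the same equations as before.

> **Algorithm 1: Relay**
>
> **Input:** batch size $n$, number of deployments $K$, confidence $\delta$.
>
> Set $v(y)\leftarrow\mathbb 1(y=y_1)$ and choose $\pi_y$ arbitrarily, for all $y$. For $j=1,\dots,K$:
>
> 1. Play $n$ independent episodes. In each, draw an *anchor* $y=(h,s)$ uniformly among the $SH$ nodes. Follow $\pi_y$ before stage $h$, and play uniform actions from stage $h$ on.
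> 2. For each $y$, maximize $\underline p_j^\pi(y)$ over $\pi$ by dynamic programming. If the maximum exceeds $v(y)$, store it in $v(y)$ and store the maximizer in $\pi_y$.

**Theorem 2 (Coverage of Relay).** Let $P:=7000Z^4L$ and $G(y):=nW(y)/P$. On any MDP, with probability at least $1-\delta$, for all $j\le K$ and all $(y,a)$,
$$n_j(y,a)\ \ge\ \Big\lfloor\min\Big\{G(y),\ \frac{G(y)^j}{A^{D}}\Big\}\Big\rfloor .$$

Relay does not need to know $D$. To see why the theorem holds, fix a node $x$ and consider the value gaps for the task of reaching it. Weighted by reachability, these gaps sum to at most $D(A-1)W(x)$. Now consider a policy that heads for $x$ but may visit each pair at most $\lambda$ times as often as the current deployment does. If it reaches $x$ often, the data certify a good policy for $x$. Otherwise, the constraint must have pushed it onto actions with positive gaps. Integrating over $\log\lambda$ shows that such a deployment consumes a share $\log G(x)/(D\log A)$ of the gap budget. The stored policies ensure that no share is consumed twice. Appendix B gives the proof.

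### 3.1 Our instantiation

To get a leading term free of polynomial factors, we may end with a *planning step* for $c$. It computes, by linear programming, a minimum flow for the target $(c+L)\mathbb 1_{\mathcal X}$ in the kernel $\underline p_{K-1}$. If this flow has value $F$, its policy is played for $\lceil2F\rceil$ episodes in deployment $K$.

Let $Q:=14Z^2L$ and
$$g:=\min\big\{(A^d\Phi/\Psi)^{1/K},\ A^{d/(K-1)}\big\},\qquad n:=\lceil PQ\Psi g\rceil,$$
where the second entry is $+\infty$ if $K=1$. If the first entry attains the minimum, we run $K$ deployments of Relay. Otherwise, we run $K-1$ of them followed by the planning step.

**Theorem 3 (Sample complexity of Relay).** On every instance of $\mathcal C(\Phi,\Psi,d)$, with probability at least $1-\delta$, this algorithm meets $c$ and its number of episodes satisfies
$$\tau\le16\,\varphi^\star(c)+O\big(KZ^6L^2\,\Psi g\big).$$

With $K=\lfloor d\rfloor+2$ we have $g\le A$. A guarantee of the form (1), with a larger polynomial and without the factor $m$, thus needs only $\lfloor d\rfloor+2$ deployments.

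**Corollary (Minimax rate).** Under the conditions of Theorem 1, let $T^\star_K$ be the least $T$ for which its hypothesis can be satisfied, and let $R:=\Psi^{1-1/K}(A^d\Phi)^{1/K}$. For every $K\ge1$,
$$\tfrac1{44}\big(\Phi+R/A\big)\ \le\ T^\star_K\ \le\ 16\,\Phi+O\big(Z^7\log^2(Z)\,R\big).$$

*Proof.* The lower bound follows from Theorem 1, since $\nu\ge1/A$ and $A^d\Phi\ge R$. For the upper bound, apply Theorem 3 with $\delta=1/2$ and $\min\{K,d+1\}\le H$ deployments. Then $\Psi g\le AR$. ∎

### 3.2 Comparison with prior work

Algorithms with about $H$ deployments are known for tabular MDPs (Qiao et al., 2022; Zhang et al., 2022) and linear MDPs (Huang et al., 2022; Qiao and Wang, 2023). Zhang et al. (2022) show that regret $\mathrm{poly}(S,A,H)\sqrt T$ requires $\Omega(H/\log_AT)$ batches. Barnea et al. (2026) study the horizon as a threshold for the number of phases in RFE. These are worst-case results in $H$. Theorem 3 shows that an MDP can force so many deployments only if its proportional coverage flow grows almost linearly with $H$. When $d>H$, stage-by-stage methods remain preferable.

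Several ingredients come from earlier work:

- Combination locks are the usual source of deployment lower bounds, and locks with random contexts appear in Krishnamurthy et al. (2016) and Sekhari et al. (2021).
- Following a stored policy and then acting at random is used by Ecoffet et al. (2021) and Zhang et al. (2022).
- Estimating transitions within a factor $1\pm O(1/H)$ follows Qiao et al. (2022) and Zhang et al. (2022).
- Policies dominated by a multiple of the exploration distribution underlie the myopic exploration gap of Dann et al. (2022).
- Our horizon-free gap budget resembles the weight lemma for regular branching programs of Braverman et al. (2014).

## 4 Application to PAC RL

An algorithm is $(\varepsilon,\delta)$-PAC for RFE if, with probability at least $1-\delta$, its output yields an $\varepsilon$-optimal policy for every reward function with values in $[0,1]$. Let $W_\varepsilon:=W\,\mathbb 1(W\ge\varepsilon/(32SH^2))$. The sample complexity of PCE is
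$$\widetilde O\Big(\big(H^3\log(1/\delta)+SH^4\big)\frac{\varphi^\star(W_\varepsilon)}{\varepsilon^2}+\frac{S^3A^2H^5(S+\log(1/\delta))}{\varepsilon}\Big)$$
(Al-Marjani et al., 2023, Section 4.1). Two deployments are enough to keep its first term.

**Theorem 4.** Let $K\ge2$, $d\ge0$ and $\varepsilon,\delta\in(0,1)$. There is a $K$-deployment algorithm that is $(\varepsilon,\delta)$-PAC for RFE on all MDPs of depth at most $d$ and, with probability at least $1-\delta$, satisfies
$$\tau=O\Big(\big(H^3\log(2/\delta)+SH^4\log A\big)\frac{\varphi^\star(W_\varepsilon)}{\varepsilon^2}+KZ^9L^3\,\frac{A^{d/K}}{\varepsilon}\Big).$$

The algorithm is given in Appendix C. Its last deployment plans for the nodes that are easy to reach and continues Relay for the others. This is why the exponent is $d/K$ rather than $d/(K-1)$. The second term is optimal up to its polynomial factor, even for a single known reward.

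**Theorem 5.** Let $d$ be an integer with $A^d\ge22$, and let $S\ge4$, $H\ge2d+2$ and $\varepsilon\le1/4$. There is a fixed reward function with the following property. If a $K$-deployment algorithm returns an $\varepsilon$-optimal policy within $T$ episodes with probability at least $1/2$ on every MDP of depth at most $d$, then
$$T\ge\frac{\nu\,A^{d/K}}{500\,\varepsilon}.$$

In this range of parameters and for constant $\varepsilon$ and $\delta$, polynomial sample complexity therefore takes
$$\Theta\Big(1+\frac{d\log A}{\log(SAH)}\Big)$$
deployments, with constants depending on the degree of the polynomial.

## 5 Conclusion

Three minimum flows determine the cost of active coverage with $K$ deployments. The flow of the target gives the leading term, the flow of its support sets the scale of the learning cost, and the flow of proportional coverage sets its exponent. Our bounds leave a polynomial gap in the learning cost, and we have not optimized the powers of $Z$. They are also minimax over classes defined by these flows. Whether the number of deployments can be characterized on each individual MDP remains open.

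## References

- A. Al-Marjani, A. Tirinzoni and E. Kaufmann. Active coverage for PAC reinforcement learning. *COLT*, 2023.
- I. Barnea, O. Levy and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 2014.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.
- A. Ecoffet, J. Huizinga, J. Lehman, K. Stanley and J. Clune. First return, then explore. *Nature*, 2021.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*, 2022.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
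- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*, 2023.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

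## Appendix A. Lower Bounds

### A.1 The hard instances

Fix $w\in(0,1/2]$. Let $\ell:=\lfloor(H-2)/d\rfloor-1\ge1$ and $N_0:=(S-3)\ell$. Since $\lfloor u\rfloor-1\ge u/3$ for $u\ge2$, and $S,H\ge4$, we have $N_0\ge SH/(24d)$.

The states are *wait*, *pass*, *dead* and $S-3$ *doors*. Starting at stage 2, there are $d$ consecutive blocks of $\ell+1$ stages, indexed by offsets $0,\dots,\ell$. Actions matter only at doors.

- From $y_1$, the episode moves to *wait* with probability $w$ and otherwise to *dead*, which is absorbing.
- From *wait* at offset $t<\ell$, it moves to a uniformly random door with probability $1/(\ell-t)$ and otherwise stays in *wait*.
- Each door node has one *key* action. The key leads to *pass*, where the episode stays until the block ends. Every other action leads to *dead*.
- At offset $\ell$, the key and the state *pass* lead instead to *wait* at the next stage.

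The *goal* $x^\star$ is *wait* at stage $2+d(\ell+1)\le H$, and it leads to *dead*. We have $W(x^\star)=w$. An episode that enters a block alive meets exactly one of its $N_0$ reachable door nodes, uniformly and independently of its past. It *clears* the block if it plays the key there.

Unreachable nodes play no role. To satisfy the reachability assumption of Al-Marjani et al. (2023), one can turn them into copies of *dead* that share its mass equally.

**Lemma 6.** For any choice of keys, $D\le d$.

*Proof.* Let $F_i:=A+(d-i+1)(A-1)$ for $1\le i\le d+1$. We build a flow of value $F_1$. Each door node of block $i$ receives $wF_i/N_0$. It sends $w/N_0$ through each wrong action and $wF_{i+1}/N_0$ through its key. This covers its reachability $w/N_0$.

Every other node $y$ splits its flow equally among the actions, so it needs a total of $AW(y)$. The initial node has $F_1$. In block $i$, *wait* nodes have $F_iW(y)$ and *pass* nodes have $F_{i+1}W(y)$. The goal has $Aw$.

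For a *dead* node, let $u$ be the fraction of the door nodes of block 1 that lie at earlier stages. Its reachability is $1-w+wu$. Since $F_1\ge A+1$ and $1-w\ge wu$, its flow is at least
$$(1-w)F_1+wu(A-1)\ge A(1-w+wu).$$
Hence $\varphi^\star(W)\le F_1=A+d(A-1)$. ∎

### A.2 Progress made by a deployment

Draw the keys independently and uniformly. Probabilities in the rest of this appendix include this draw. By truncation, we may assume that the algorithm never plays more than $T$ episodes.

**Lemma 7.** There are an integer $r\ge0$ with $A^r\le\max\{1,4ewT/\nu\}$ and events $\mathcal F_0\supseteq\dots\supseteq\mathcal F_K$ with $\mathbb P(\mathcal F_K)\ge3/4$ such that the following holds. The event $\mathcal F_j$ is determined by the first $j$ deployments. Conditionally on these deployments and on $\mathcal F_j$, any policy chosen at that time reaches $x^\star$ with probability at most $ewA^{jr-d}$.

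*Proof.* Let $\kappa:=\max\{1,N_0/(dA)\}\ge A\nu$, and let $r\ge0$ be the least integer with $A^r\ge4ewT/\kappa$. It satisfies the stated bound. Let $Y_j$ count the episodes of deployment $j$ that meet a door in a block of index larger than $jr$. Set $\mathcal F_j:=\{Y_1+\dots+Y_j<\kappa\}$.

On $\mathcal F_j$, each block of index larger than $jr$ has fewer than $\kappa$ visited door nodes. Their number is an integer, so it is at most $N_0/(dA)$. The likelihood of the data involves only the keys of visited doors, so the other keys remain independent and uniform.

A new episode does not see the other episodes of its deployment. Given its own past, it therefore clears each such block with probability at most $1/(dA)+1/A$. For $0\le i\le d$, the probability that it enters the lock and clears the first $i$ blocks is then at most
$$w\Big(\frac{1+1/d}{A}\Big)^{(i-jr)_+}\le ewA^{jr-i}.\tag{4}$$
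Taking $i=d$ gives the claim on $x^\star$.

If $(j+1)r\ge d$, then $Y_{j+1}=0$. Otherwise we apply (4) with $i=(j+1)r$. Summing over all episodes gives
$$\mathbb E\sum_{j=1}^KY_j\mathbb 1_{\mathcal F_{j-1}}\le ewTA^{-r}\le\kappa/4.$$
The sum is at least $\kappa$ when $\mathcal F_K$ fails, so Markov's inequality concludes. ∎

### A.3 Proof of Theorem 1

Take $w=1/\Psi$, and let $c$ request $M:=\lfloor\Phi/\Psi\rfloor$ visits of one fixed action at $x^\star$. Then $\varphi^\star(\mathbb 1_{\mathcal X})=\Psi$ and $\varphi^\star(c)=M\Psi\in[\Phi/2,\Phi]$. By Lemma 6, all these instances lie in $\mathcal C(\Phi,\Psi,d)$.

The expected number of visits to $x^\star$ is at most $wT$. Markov's inequality gives $wT\ge M/2$, hence $T\ge\Phi/4$.

By Lemma 7, the expectation of this number restricted to $\mathcal F_K$ is at most $ewTA^{(K-1)r-d}$. Thus
$$\frac12\le\frac14+\frac{ewT\,A^{(K-1)r-d}}{M},$$
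which implies
$$4ewT\,\max\{1,4ewT/\nu\}^{K-1}\ge MA^d.$$
Depending on which entry attains the maximum, $4ewT$ is at least $MA^d$ or at least $\nu^{1-1/K}(MA^d)^{1/K}$. Multiply by $\Psi$, and use $M\Psi\ge\Phi/2$ and $8e<22$. ∎

### A.4 Proof of Theorem 5

Take $w=2\varepsilon$, with reward one at $x^\star$ and zero elsewhere. An $\varepsilon$-optimal policy reaches $x^\star$ with probability at least $w/2$. Applying Lemma 7 to the returned policy, and then Markov's inequality, gives
$$\frac12\le\frac14+2eA^{Kr-d}.$$
Hence $A^{Kr}\ge A^d/(8e)>1$. It follows that $r\ge1$ and $4ewT/\nu\ge A^r\ge A^{d/K}/(8e)$. Since $64e^2<500$, the claim follows. ∎

## Appendix B. Analysis of Relay

Let $\mu_j(y,a)$ be the probability, given the earlier deployments, that an episode of Relay in deployment $j$ visits $(y,a)$. Let $v_j$ be the value of $v$ at the start of that deployment. We often use $SH\le Z/2$ and $L\ge1$.

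### B.1 Good event

Let $\mathcal E$ be the event that, for all $j,y,a,y'$,
$$n_j(y,a)\ge\tfrac12n\mu_j(y,a)-L,\tag{5}$$
$$\big|n_j(y,a,y')-n_j(y,a)p(y'|y,a)\big|\le\frac{n_j(y,a)p(y'|y,a)}{4H}+3HL.\tag{6}$$

**Lemma 8.** $\mathbb P(\mathcal E)\ge1-3\delta/8$.

*Proof.* A binomial variable $X$ with mean $u$ satisfies $\mathbb Ee^{-X}\le e^{-u/2}$, so $\mathbb P(X<u/2-L)\le e^{-L}$. This handles (5).

Given the earlier deployments and $n_j(y,a)$, the count $n_j(y,a,y')$ is binomial. By Bernstein's inequality, it is within $\sqrt{2uL}+2L/3\le u/(4H)+3HL$ of its mean $u$, except with probability $2e^{-L}$. A union bound gives a failure probability of at most $3KS^2AHe^{-L}=3\delta/8$. ∎

**Lemma 9.** Let $e_j(y,a):=\min\{1,6SHL/n_j(y,a)\}$. On $\mathcal E$, we have $\underline p_j\le p$ and, for every Markov policy $\pi$ and node $x$,
$$\underline p_j^\pi(x)\ge\frac12p^\pi(x)-\sum_{y,a}p^\pi(y,a)\,e_j(y,a).$$

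*Proof.* By (3) and (6), the inequalities $(1-\frac1{2H})p-6HL/n_j\le\underline p_j\le p$ hold entrywise. Let $U(y)\in[0,1]$ be the probability of reaching $x$ from $y$ under $\pi$ and $\underline p_j$. Then
$$\sum_{y'}\underline p_j(y'|y,a)U(y')\ge\Big(1-\frac1{2H}\Big)\sum_{y'}p(y'|y,a)U(y')-e_j(y,a).$$
Let $u_h$ be the sum of $p^\pi(y)U(y)$ over the nodes of stage $h$. For each stage $h$ before that of $x$, averaging the last display gives
$$u_h\ge\Big(1-\frac1{2H}\Big)u_{h+1}-\sum_{y\text{ at stage }h}\sum_ap^\pi(y,a)e_j(y,a).$$
We have $u_1=\underline p_j^\pi(x)$, and $u_h=p^\pi(x)$ at the stage of $x$. Iterate and use $(1-\frac1{2H})^H\ge1/2$. ∎

### B.2 The gap budget

Fix a node $x$, and give reward one to every action at $x$ and zero to all other pairs. Let $\Delta(y,a):=V^\star(y)-Q^\star(y,a)\in[0,1]$ be the resulting value gaps. Since $V^\star(y_1)=W(x)$, telescoping the Bellman equation shows that every flow $\eta$ satisfies
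$$\sum_{y,a}\eta(y,a)\Delta(y,a)=\eta(y_1)W(x)-\eta(x).\tag{7}$$
For $z\in[0,1]$, let $f_y(z)\in[1/A,1]$ be the fraction of actions with $\Delta(y,a)\le z$. Define
$$I(y):=\int_0^1\log\frac1{f_y(z)}\,dz\ \le\ \log A.$$

**Lemma 10.** $\sum_yW(y)I(y)\le W(x)\,D\log A$.

*Proof.* Apply (7) to a minimum flow $\eta\ge W$. As $\eta(x)\ge AW(x)$,
$$\sum_{y,a}W(y)\Delta(y,a)\le(\varphi^\star(W)-A)W(x)=D(A-1)W(x).$$
By convexity, $\log(1/f)\le A(1-f)\frac{\log A}{A-1}$ for $f\in[1/A,1]$. Moreover, $\int_0^1A(1-f_y(z))\,dz=\sum_a\Delta(y,a)$. Hence $I(y)\le\frac{\log A}{A-1}\sum_a\Delta(y,a)$, and the claim follows. ∎

Suppose that a mass $m\le t$ arrives at $y$ and fills the actions in order of increasing gap, each up to a capacity $t/A$. The mass placed on actions with gap larger than $z$ is $(m-tf_y(z))_+$. The total gap incurred is therefore
$$\mathrm{loss}_y(m,t):=\int_0^1\big(\min\{m,t\}-tf_y(z)\big)_+\,dz.$$
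We use this definition for all $m,t\ge0$.

**Lemma 11.** The function $\mathrm{loss}_y(m,t)$ is nondecreasing in $m$, vanishes for $t\ge Am$, and satisfies
$$\int_0^\infty\mathrm{loss}_y(m,t)\,\frac{dt}t=m\,I(y).$$

*Proof.* The first two claims follow from the definition and $f_y\ge1/A$. For $m>0$ and $f\in(0,1]$,
$$\int_0^\infty\big(\min\{m,t\}-tf\big)_+\frac{dt}t=m(1-f)+\int_m^{m/f}\Big(\frac mt-f\Big)dt=m\log\frac1f.$$
Take $f=f_y(z)$ and integrate over $z$. ∎

### B.3 Proof of Theorem 2

We show that the conclusion holds on $\mathcal E$. Fix $j\le K$ and a node $x$ with $G:=G(x)\ge1$, since otherwise there is nothing to prove. Gaps are taken with respect to $x$. Set
$$\theta:=\frac1{3Z},\qquad\lambda_0:=4Z,\qquad\Gamma:=\max\{1,A^DG^{1-j}\}.$$
Let $B_i:=e^3\lambda_0G$ for $i<j$, and $B_j:=e^3\lambda_0\Gamma$. Then
$$\sum_{i\le j}\log(B_i/\lambda_0)\ge3j+D\log A.\tag{8}$$

**Step 1: comparison flows.** Let $b_i(y)$ be the probability that an episode of deployment $i$ visits $y$ and has its anchor at a stage no later than that of $y$. Such an episode acts uniformly at $y$ and afterwards. Also $p^{\pi_y}(y)\ge v_i(y)$, by the first claim of Lemma 9. Hence
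$$\mu_i(y,a)\ge\frac{b_i(y)}A,\qquad b_i(y')\ge\sum_{y,a}\frac{b_i(y)}A\,p(y'|y,a),\qquad b_i(y)\ge\frac{v_i(y)}{SH}.\tag{9}$$

For $\lambda\in[\lambda_0,B_i]$, we build a unit flow $q^{i,\lambda}$ stage by stage. The mass arriving at $y$ fills the actions in order of increasing gap, each up to $\lambda b_i(y)/A$. This is possible if the arriving mass is at most $\lambda b_i(y)$. That condition holds at $y_1$ by the third inequality in (9), and it propagates by the second. The first gives $q^{i,\lambda}\le B_i\mu_i$. Define
$$m_i(y):=\sup_{\lambda\in[\lambda_0,B_i]}q^{i,\lambda}(y)\ \le\ W(y).$$

**Step 2: later deployments reproduce these flows.** Let $i<j$. By (5),
$$\mu_i(y,a)e_i(y,a)\le\frac2n\big(n_i(y,a)+L\big)e_i(y,a)\le\frac{14SHL}n\le\frac{7ZL}n.$$
Since $G/n=W(x)/P$ and $336e^3<7000$, we obtain
$$\sum_{y,a}q^{i,\lambda}(y,a)e_i(y,a)\le\frac{7B_iZ^2L}n=\frac{28e^3Z^3L}{P}\,W(x)\le\frac{\theta W(x)}4.$$
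Lemma 9 then gives $v_{i+1}(y)\ge m_i(y)/2-\theta W(x)/4$ for every $y$.

For $i\le j$, call $(i,y)$ *heavy* if $m_i(y)\ge\theta W(x)$, and *light* otherwise. A heavy pair with $i<j$ has $v_{i+1}(y)\ge m_i(y)/4$. Since $v$ never decreases, (9) yields
$$\lambda_0\,b_{i'}(y)\ge A\,m_i(y)\qquad\text{whenever }(i,y)\text{ is heavy and }i<i'\le j.\tag{10}$$

**Step 3: an upper bound on the total loss.** Define
$$J:=\sum_{i\le j}\int_{\lambda_0}^{B_i}\sum_{y,a}q^{i,\lambda}(y,a)\Delta(y,a)\,\frac{d\lambda}\lambda.$$
A pair $(i,y)$ with $b_i(y)=0$ contributes nothing. For any other pair, substitute $t=\lambda b_i(y)$. By Lemma 11, its contribution is at most
$$\int_{\mathcal I_i(y)}\mathrm{loss}_y(m_i(y),t)\,\frac{dt}t,\qquad\mathcal I_i(y):=\big[\lambda_0b_i(y),\ Am_i(y)\big),$$
where the interval may be empty.

Each light pair contributes at most $m_i(y)I(y)\le\theta W(x)\log A$. There are at most $jSH$ of them, so their total is at most $jW(x)/3$.

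For a fixed $y$, the intervals of the heavy pairs are pairwise disjoint by (10). Replacing $m_i(y)$ by $W(y)$ in the integrand and using Lemma 11, their total is at most $W(y)I(y)$. Lemma 10 now gives
$$J\le W(x)\big(D\log A+j/3\big).\tag{11}$$

**Step 4: deployment $j$ reaches $x$.** Suppose that $B_jb_j(x)<\theta W(x)$. Then $m_j(x)\le\theta W(x)$. The same bound holds for $m_i(x)$ with $i<j$: by definition if $(i,x)$ is light, and by (10) with $i'=j$ if it is heavy.

By (7), each $q^{i,\lambda}$ then incurs a total gap of at least $(1-\theta)W(x)$. We also have $D\log A\le D(A-1)\le Z$, so $\theta(3j+D\log A)\le j$. With (8), this gives
$$J\ge(1-\theta)W(x)(3j+D\log A)\ge W(x)(2j+D\log A),$$
which contradicts (11). Therefore $b_j(x)\ge\theta W(x)/B_j$, and every action $a$ satisfies
$$\frac{n\mu_j(x,a)}2\ge\frac{nW(x)}{24e^3AZ^2\Gamma}\ge\frac{PG}{484Z^3\Gamma}\ge2L\,\frac G\Gamma.$$
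If $G/\Gamma\ge1$, then (5) gives $n_j(x,a)\ge G/\Gamma$. Since $G/\Gamma=\min\{G,G^j/A^D\}$, the theorem follows. ∎

### B.4 The planning step

**Lemma 12.** Let $K\ge2$, $\Psi>0$ and $g\ge1$ satisfy $g^{K-1}\ge A^D$ and $n\ge PQ\Psi g$. On $\mathcal E$:

(i) $\underline p_{K-1}^\pi(y)\ge p^\pi(y)/2-1/(8\Psi)$ for all Markov policies $\pi$ and nodes $y$;

(ii) for every target $c$ with $\varphi^\star(\mathbb 1_{\mathcal X})\le\Psi$, the planning step plays at most $16\varphi^\star(c)+16L\Psi+1$ episodes.

The target may depend on the first $K-1$ deployments. The probability that $\mathcal E$ holds and the planning step fails to meet it is at most $\delta/8$.

*Proof.* If $Q\Psi W(y)\ge1$, then $G(y)\ge g$ and
$$\min\{G(y),G(y)^{K-1}/A^D\}\ge G(y)/g\ge Q\Psi W(y).$$
By Theorem 2, we thus have $n_{K-1}(y,a)+1\ge Q\Psi W(y)$ for all $(y,a)$. It follows that $W(y)e_{K-1}(y,a)\le7SHL/(Q\Psi)$. The error term in Lemma 9 is then at most $7S^2H^2L/(Q\Psi)\le1/(8\Psi)$, which proves (i).

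Part (ii) is trivial if $\mathcal X$ is empty. Otherwise, normalize minimum flows for $c$ and $\mathbb 1_{\mathcal X}$ to value one, and let $\pi$ realize their average. On $\mathcal X$,
$$p^\pi(y,a)\ge\max\Big\{\frac{c(y,a)}{2\varphi^\star(c)},\ \frac1{2\Psi}\Big\}.$$
Multiplying (i) by $\pi(a|y)$ shows that $\underline p_{K-1}^\pi(y,a)\ge p^\pi(y,a)/4$ on $\mathcal X$. So $(8\varphi^\star(c)+8L\Psi)\,\underline p^\pi_{K-1}$ is feasible for the linear program, and $F\le8\varphi^\star(c)+8L\Psi$.

Finally, whenever $\underline p_{K-1}\le p$, the planned episodes visit each $(y,a)\in\mathcal X$ at least $2(c(y,a)+L)$ times in expectation. By the binomial bound in the proof of Lemma 8, they meet $c$ except with probability $Ze^{-L}\le\delta/8$. ∎

### B.5 Proof of Theorem 3

Suppose first that $g=(A^d\Phi/\Psi)^{1/K}$. Then $g^{K-1}\le A^d$, so $\Psi g\ge\Phi$. For $(y,a)\in\mathcal X$, inequality (2) gives $W(y)\ge1/\Psi$ and $c(y,a)\le\Phi W(y)$. Therefore
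$$G(y)\ge\Psi gW(y)\ge\max\{g,\Phi W(y)\},\qquad\frac{G(y)^K}{A^D}\ge\frac{\Psi g^KW(y)}{A^d}=\Phi W(y).$$
Since $c$ is integer-valued, Theorem 2 shows that deployment $K$ meets it on $\mathcal E$.

Otherwise $K\ge2$ and $g^{K-1}=A^d$, so Lemma 12 applies. In both cases, with probability at least $1-\delta/2$, the target is met and $\tau\le Kn+16\varphi^\star(c)+16L\Psi+1$. Substituting $n$ gives the result. ∎

## Appendix C. Analysis of Reward-Free Exploration

This appendix proves Theorem 4.

### C.1 Algorithm

Define
$$\beta:=H^2\big(SH\log(3A)+\log(2/\delta)\big),\qquad N_1:=\frac{32\beta H}{\varepsilon^2},\qquad N_2:=\frac{8\sqrt{\beta SH}}\varepsilon,\qquad\alpha:=A^{d/K}.$$
We use the thresholds $\varepsilon_0:=\varepsilon/(8SH^2)$ and $\varepsilon_1:=\max\{\varepsilon_0,\alpha/N_2\}$. Since $\beta\ge SH^3$, we have $N_2\varepsilon_0\ge1$.

Set $\Psi:=4ZN_2/\alpha$, $g:=\alpha^2$ and $n:=\lceil PQ\Psi g\rceil$. Run $K-1$ deployments of Relay and form the target
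$$c(y,a):=4N_1v_K(y)\,\mathbb 1\big(v_K(y)\ge\varepsilon_1/4\big).$$
Deployment $K$ consists of the $n$ episodes of Relay together with the planning step for $c$. Let $N(y,a)$ be its total counts. The algorithm returns the empirical kernel $\widehat p$ of this deployment, completed arbitrarily at unvisited pairs.

### C.2 Coverage and total sample complexity

Since $K\ge2$, we have $g^{K-1}\ge\alpha^K=A^d$. On $\mathcal E$, we also have $v_K\le W$. Hence
$$c\le4N_1W_\varepsilon,\qquad\varphi^\star(\mathbb 1_{\mathcal X})\le4\varphi^\star(W)/\varepsilon_1\le\Psi,$$
and Lemma 12 applies. With probability at least $1-\delta/2$, the event $\mathcal E$ holds, $c$ is met, and
$$\tau\le Kn+64N_1\varphi^\star(W_\varepsilon)+16L\Psi+1.$$
As $N_2=O(Z^2\sqrt L/\varepsilon)$, this is the claimed bound. On the same event, the counts satisfy two estimates.

- If $W(y)\ge\varepsilon_1$, Lemma 12(i) gives $v_K(y)\ge W(y)/2-\varepsilon_1/32\ge W(y)/4$. Thus $N(y,a)\ge N_1W(y)$.
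- If $\varepsilon_0\le W(y)<\varepsilon_1$, then $u:=N_2W(y)$ lies in $[1,\alpha)$ and $G(y)\ge\alpha u$. Hence $G(y)\ge u^2$ and $G(y)^K/A^D\ge u^K\ge u^2$. Theorem 2 gives $N(y,a)\ge\lfloor u^2\rfloor\ge u^2/2$.

Every deterministic policy $\pi$ therefore satisfies
$$\sum_{y:\,W(y)\ge\varepsilon_0}\frac{p^\pi(y)^2}{N(y,\pi(y))}\le\frac H{N_1}+\frac{2SH}{N_2^2}=\frac{\varepsilon^2}{16\beta}.\tag{12}$$

### C.3 Concentration of value functions

The next lemma is a single-deployment version of the ellipsoidal bound of Al-Marjani et al. (2023, Appendix D). For a deterministic policy $\pi$ and a function $V$ on nodes, let
$$\xi_y:=\sum_{y'}\big(\widehat p-p\big)(y'|y,\pi(y))\,V(y').$$

**Lemma 13.** With probability at least $1-\delta/2$, we have $\sum_yN(y,\pi(y))\,\xi_y^2\le\beta$ for all deterministic $\pi$ and all $V$ with values in $[0,H]$.

*Proof.* Fix $\pi$ and $V$, and reveal all episodes of the last deployment together, one stage at a time. Given all states and actions up to stage $h$, the variables $X_y:=\sqrt{N(y,\pi(y))}\,\xi_y$ of that stage are independent and $H^2/4$-subgaussian. Each satisfies $\mathbb E\exp(X_y^2/H^2)\le\sqrt2$ conditionally. Multiplying over stages gives
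$$\mathbb E\exp\Big(\sum_yX_y^2/H^2\Big)\le2^{SH/2}.$$
Apply Markov's inequality and a union bound over the $(2A)^{SH}$ pairs $(\pi,V)$ in which $V$ takes values in $\{0,H\}$. Since $2\sqrt2\le3$, the claim holds for all these pairs. It extends to every $V$ with values in $[0,H]$ because the sum is convex in $V$. ∎

### C.4 Correctness

With probability at least $1-\delta$, both (12) and Lemma 13 hold. Fix a reward function and a deterministic policy $\pi$, and let $V$ be the value function of $\pi$ under $\widehat p$. Telescoping the Bellman equation shows that the values of $\pi$ under $\widehat p$ and $p$ differ by $\sum_yp^\pi(y)\xi_y$.

In absolute value, the nodes with $W(y)<\varepsilon_0$ contribute at most $SH^2\varepsilon_0=\varepsilon/8$. By the Cauchy–Schwarz inequality, (12) and Lemma 13, the other nodes contribute at most $\varepsilon/4$. Every deterministic policy is thus evaluated within $\varepsilon/2$ for every reward. An optimal deterministic policy under $\widehat p$ is therefore $\varepsilon$-optimal under $p$. ∎
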